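\documentclass[12pt, a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\A{{\cal A}}
\newcommand\pref[1]{(\ref{#1})}
\newcommand\ip[2]{\left\langle #1,#2\right\rangle}
\let\eps\varepsilon

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{Hamilton-Jacobi-Bellman equations with memory: a sharp condition on the kernel for uniqueness with arbitrary Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the discounted infinite horizon control of
\[\dot x(t)=F\big(x(t),u(t),\A\, x(t-\cdot)\big),\qquad x(0)=x,\quad x(-s)=z(s),\ s>0,\]
where $\A$ is a bounded linear map from $H^1(\R_+,\R^d)$ to $\R^k$. The control set is compact, $F$ and the running cost $L$ are continuous and Lipschitz uniformly in the control, and $L$ is bounded. Under the admissibility condition
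\[\int_0^1\vert \A\, z(\cdot-t)\vert\, dt\leq C\Vert z\Vert_{L^2},\qquad \forall z\in C_c^\infty((0,+\infty),\R^d),\]
we prove a comparison principle for bounded semicontinuous viscosity sub- and supersolutions of
\[\lambda v(x,z)+H(x,z,\nabla_x v(x,z))+\ip{D_zv(x,z)}{\dot z}=0\]
on $\R^d\times L^2$, and we identify the value function with the only bounded solution. Solutions are understood in a relaxed sense which extends that of G.~Carlier and R.~Tahraoui, who treated kernels in $H^1\cap L^1$. The condition allows $L^2$ kernels, finite measures and fractional derivatives of order less than $1/2$. It is also necessary for uniqueness to hold for all $F$ and $L$: when it fails, there are data for which the equation has infinitely many bounded solutions, and data for which the value function is discontinuous.
\end{abstract}

\clearpage

\section{Introduction}

The past of a controlled system may act on its velocity through a smooth average, but also through sharp delays or through singular terms such as a fractional damping. All these effects are described by state equations of the form
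\begin{equation}\label{state}
\dot x(t)=F\big(x(t),u(t),\A\, x(t-\cdot)\big),\ t>0,\qquad x(0)=x,\quad x(-s)=z(s),\ s>0,
\end{equation}
where $\A$ is linear, the model case being $\A z=\int_0^{+\infty}A(s)z(s)ds$. If $y_{\alpha,u}$ is the trajectory issued from $\alpha=(x,z)$, the value function
\begin{equation}\label{defv}
v(\alpha):=\inf_{u\in V}\int_0^{+\infty}e^{-\lambda s}L(y_{\alpha,u}(s),u(s))\,ds
\end{equation}
is expected to solve, on the Hilbert space $E:=\R^d\times L^2(\R_+,\R^d)$, the equation
\begin{equation}\label{hjb}
\lambda v(\alpha)+H(\alpha,\nabla_xv(\alpha))+\ip{D_zv(\alpha)}{\dot z}=0,
\end{equation}
where
\begin{equation}\label{defH}
H(\alpha,p):=\max_{u\in K}\{-L(x,u)-p\cdot F(x,u,\A z)\}.
\end{equation}

\smallskip

G.~Carlier and R.~Tahraoui \cite{ct} proved that, for a kernel $A\in H^1\cap L^1$, $v$ is the only viscosity solution of \pref{hjb} among bounded functions which are weakly sequentially continuous and uniformly continuous for a norm of $(H^1)'$ type. The smoothness of $A$ is dictated by the use of this weak norm, which comes from M.~Crandall and P.-L.~Lions \cite{cl4}. A similar assumption is made in the stochastic case by F.~de Feo, S.~Federico and A.~\'Swi\c{e}ch \cite{dfs}. Weak norms can be avoided with other classes of test functions: see D.~Tataru \cite{tataru}, M.~Crandall and P.-L.~Lions \cite{cl6} and, for second order equations, S.~Tang and J.~Zhou \cite{tz}. In these works the controlled part of the dynamics is continuous on the Hilbert space, which for a general $F$ in \pref{state} means $A\in L^2$.

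Pointwise delays have been treated on spaces of continuous or piecewise continuous histories, with coinvariant or pathwise derivatives. We refer to A.~Plaksin \cite{plaksin}, to M.~Gomoyunov and A.~Plaksin \cite{gp}, to M.~Gomoyunov \cite{gom26} and, for an infinite delay and a large discount rate, to J.~Zhou \cite{zhou}. There the coefficients are continuous for the uniform norm, which corresponds to $A$ being a finite measure. Finally, M.~Gomoyunov \cite{gomv} has developed a finite horizon theory for weakly singular Volterra equations, which include fractional systems, on a space of continuous motions with a fixed free term.

\smallskip

Our purpose is to find exactly which memory operators lead to uniqueness for \pref{hjb}. The transport term is defined on
\[E_0:=\{(z(0),z)\ :\ z\in H^1(\R_+,\R^d)\},\]
so it is natural to allow every $\A$ which is bounded on $H^1$, that is, every kernel in $(H^1)'$. The Hamiltonian is then, in general, only defined on $E_0$ and not locally bounded for the norm of $E$. We call $w$ a subsolution if, whenever $\phi\in C^1(E,\R)$ and $w-\phi$ has a local maximum at $\alpha_0$,
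\[\lambda w(\alpha_0)+\liminf_{\alpha=(x,z)\in E_0\to\alpha_0}\Big(H(\alpha,\nabla_x\phi(\alpha))+\ip{D_z\phi(\alpha)}{\dot z}\Big)\leq 0,\]
and we define supersolutions symmetrically. For $A\in L^2$ these are exactly the inequalities of \cite{ct}. The relaxation of a densely defined Hamiltonian is in the spirit of H.~Ishii \cite{ishii}.

The answer is given by the condition
\begin{equation}\tag{Ad}\label{ad}
\exists\, C\geq0\ :\quad \int_0^1\vert\A\, z(\cdot-t)\vert\,dt\leq C\Vert z\Vert_{L^2},\quad\forall z\in C_c^\infty((0,+\infty),\R^d),
\end{equation}
in which $z$ is extended by $0$. We keep the assumptions of \cite{ct} on the other data: a compact control set, Lipschitz dynamics, a bounded Lipschitz cost and any $\lambda>0$. If \pref{ad} holds, we prove that bounded semicontinuous sub- and supersolutions can be compared (theorem \ref{compa}) and that $v$ is the only bounded solution, no continuity being assumed (theorem \ref{main}). If \pref{ad} fails, then uniqueness fails for some such data, even among smooth functions of $x$ alone, and for some such data $v$ is not continuous for the norm of $E$ (theorem \ref{equiv}). This last obstruction does not depend on any notion of solution.

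Condition \pref{ad} holds for $L^2$ kernels and for finite measures. It also holds for kernels which are not measures, such as fractional derivatives of order $\gamma<1/2$, for which $\A$ is continuous neither for the $L^2$ norm nor for the uniform norm. We are not aware of an earlier characterization of this kind.

\smallskip

Several of our tools are borrowed. Condition \pref{ad} is the $L^1$ admissibility of an observation operator in the sense of G.~Weiss \cite{weiss}; conditions of this (Miyadera-Voigt) type are classical for linear delay equations, see A.~B\'atkai and S.~Piazzera \cite{bp}. To produce maximum points we adapt the smooth variational principles of J.~Borwein and D.~Preiss \cite{borp} and of R.~Deville, G.~Godefroy and V.~Zizler \cite{dgz}. For this we use the distance of D.~Tataru \cite{tataru}, smoothed by a Laplace integral as in J.~Feng \cite{feng} and G.~Conforti, R.~Kraaij and D.~Tonon \cite{ckt}. The specific point of the proof is to turn \pref{ad} into a $C^1$ penalization, of Lyapunov-Krasovskii type, whose transport term absorbs the unbounded part of $H$, and to compare both solutions with a third point lying in $E_0$.

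\smallskip

In section \ref{sec1} we solve the state equation and discuss the continuity of $v$. The dynamic programming principle is recorded in section \ref{sec2} and is used in section \ref{sec3} to show that $v$ solves \pref{hjb}. Section \ref{sec4} contains the comparison theorem and its converse. Examples are given in section \ref{sec5}.

\section{Assumptions and preliminaries}\label{sec1}

We write $L^2$ and $H^1$ for $L^2((0,+\infty),\R^d)$ and $H^1((0,+\infty),\R^d)$. For $\alpha=(x,z)\in E$ we set $\Vert\alpha\Vert^2:=\vert x\vert^2+\Vert z\Vert_{L^2}^2$, and all topological notions refer to this norm unless otherwise stated. We put $Jx:=(x,0)$. On the dense subspace $E_0$ we also use the notations
\[\Vert\alpha\Vert_1:=\Vert z\Vert_{H^1},\qquad \Lambda\alpha:=(x,\dot z),\qquad\A\alpha:=\A z.\]
Note that $\vert x\vert^2=-2\ip{z}{\dot z}\leq\Vert\alpha\Vert_1^2$ on $E_0$.

The control set $K$ is a nonempty compact metric space, and $V$ is the set of measurable maps from $(0,+\infty)$ to $K$. Our standing assumptions are:
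\begin{itemize}
\item {\bf(H1)} $F:\R^d\times K\times\R^k\to\R^d$ is continuous and, for some constant $C_1$,
\[\vert F(x,u,m)-F(x',u,m')\vert\leq C_1(\vert x-x'\vert+\vert m-m'\vert);\]
\item {\bf(H2)} $\A:H^1\to\R^k$ is linear and bounded;
\item {\bf(H3)} $\lambda>0$, $L:\R^d\times K\to\R$ is bounded and continuous and, for some constant $C_2$, $\vert L(x,u)-L(x',u)\vert\leq C_2\vert x-x'\vert$.
\end{itemize}
Condition \pref{ad} is assumed only where this is said.

\subsection{The memory operator}

The map $z\mapsto z-\dot z$ is an isomorphism from $H^1$ onto $L^2$. Indeed, $\Vert z-\dot z\Vert_{L^2}^2=\Vert z\Vert_{H^1}^2+\vert z(0)\vert^2$, and $h\in L^2$ is the image of $s\mapsto\int_s^{+\infty}e^{s-r}h(r)dr$. Hence {\bf(H2)} means that
\begin{equation}\label{defb}
\A z=\int_0^{+\infty}b(s)\big(z(s)-\dot z(s)\big)ds
\end{equation}
for some square integrable $k\times d$ matrix-valued function $b$, which we extend by $0$ to $(-\infty,0)$.

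For $\alpha=(x,z)\in E$ and $g\in L^1_{\rm loc}([0,+\infty),\R^d)$, define
\begin{equation}\label{defy}
y(t):=e^{-t}x+\int_0^te^{s-t}g(s)ds,\ t\geq0,\qquad y(-s):=z(s),\ s>0,
\end{equation}
so that $\dot y+y=g$ on $(0,+\infty)$. We set
\[z_t:=y(t-\cdot),\qquad X_{\alpha,g}(t):=(y(t),z_t),\qquad S(t)\alpha:=X_{\alpha,0}(t).\]
Since $\Vert S(t)\alpha\Vert^2=\frac12(1+e^{-2t})\vert x\vert^2+\Vert z\Vert_{L^2}^2$ and translations are continuous in $L^2$, $S$ is a strongly continuous semigroup of linear contractions of $E$. Moreover
\begin{equation}\label{duhamel}
X_{\alpha,g}(t)=S(t)\alpha+\int_0^tS(t-s)Jg(s)ds.
\end{equation}

\begin{lem}\label{flow}
Let $\alpha\in E_0$, let $g$ be locally bounded and $X:=X_{\alpha,g}$. Then $X(t)\in E_0$ for all $t\geq0$, $X$ is locally Lipschitz in $E$, and
\begin{align}
\dot X(t)&=(\dot y(t),-\dot z_t)=Jg(t)-\Lambda X(t)\quad\mbox{for a.e. } t,\label{derX}\\
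\Vert X(t)\Vert_1^2&=\Vert\alpha\Vert_1^2+\int_0^t\big(\vert y\vert^2+\vert g-y\vert^2\big),\label{normX}\\
\A X(t)&=\Psi\alpha(t)+(b*g)(t),\label{AX}
\end{align}
where $(b*g)(t):=\int_0^tb(s)g(t-s)ds$ and
\begin{equation}\label{defPsi}
\Psi\alpha(t):=\A S(t)\alpha=\int_0^{+\infty}b(t+s)(z-\dot z)(s)ds.
\end{equation}
If $g$ is constant, \pref{derX} holds for every $t\geq0$ (with a right derivative at $0$). The function $\Psi\alpha$ is continuous and bounded by $\sqrt2\Vert b\Vert_{L^2}\Vert\alpha\Vert_1$.
\end{lem}

\begin{proof}
Since $z(0)=x$, we have $y\in H^1(-\infty,T)$ for every $T$. This gives $X(t)\in E_0$ and \pref{normX}. The translates of a function of $H^1(\R)$ form a $C^1$ curve in $L^2(\R)$, so $t\mapsto z_t$ is $C^1$ in $L^2$, with derivative $\dot y(t-\cdot)=-\dot z_t$. This gives \pref{derX}. Finally $z_t-\dot z_t=(y+\dot y)(t-\cdot)$, so \pref{AX} and \pref{defPsi} follow from \pref{defb}. The last statement follows from \pref{defPsi} and the Cauchy-Schwarz inequality.
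\end{proof}

For $\omega>0$, we denote by $L^1_\omega$ the space $L^1((0,+\infty),e^{-\omega t}dt;\R^k)$.

\begin{lem}\label{adm}
Let $t_0>0$. Condition \pref{ad} holds if and only if
\begin{equation}\label{ad2}
\sup\left\{\int_0^{t_0}\vert\Psi\alpha(t)\vert dt\ :\ \alpha\in E_0,\ \Vert\alpha\Vert\leq1\right\}<+\infty.
\end{equation}
In this case $\Psi$ extends to a linear map on $E$ which is bounded from $E$ to $L^1_\omega$ for every $\omega>0$.
\end{lem}

\begin{proof}
For $\alpha\in E_0$ and $h\geq0$ we have
\begin{equation}\label{shift}
\Psi(S(h)\alpha)=\Psi\alpha(h+\cdot),\qquad\Vert S(h)\alpha\Vert\leq\Vert\alpha\Vert.
\end{equation}
Hence \pref{ad2} gives the same bound on every interval $[jt_0,(j+1)t_0]$. This proves the last claim, and shows that \pref{ad2} does not depend on $t_0$. Take $t_0=1$. As $S(t)(0,z)=(0,z(\cdot-t))$, \pref{ad2} implies \pref{ad}. Conversely, \pref{ad} extends by density to all $z\in H^1$ with $z(0)=0$. Any $\alpha\in E_0$ splits as $(x,xe^{-\cdot})+(0,z-xe^{-\cdot})$. The first term has $\Vert\cdot\Vert_1$ norm equal to $\vert x\vert$ and is controlled by lemma \ref{flow}; the second one is controlled by \pref{ad}.
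\end{proof}

\subsection{On the Cauchy problem}

In terms of $g=\dot y+y$, and in view of \pref{AX}, problem \pref{state} reads
\begin{equation}\label{fix}
g=\Gamma_\alpha g:=y+F(y,u,\Psi\alpha+b*g),\qquad y\mbox{ given by \pref{defy}}.
\end{equation}
This equation makes sense for $\alpha\in E_0$ and, under \pref{ad}, for all $\alpha\in E$.

\begin{prop}\label{cauchy}
Let $u\in V$, and assume either that $\alpha\in E_0$, or that $\alpha\in E$ and \pref{ad} holds. Then \pref{fix} has a unique locally integrable solution $g_{\alpha,u}$. Denoting by $y_{\alpha,u}$ the corresponding function \pref{defy} and setting $Y_{\alpha,u}:=X_{\alpha,g_{\alpha,u}}$, one has:
\begin{enumerate}
\item if $\alpha\in E_0$, then $g_{\alpha,u}$ is bounded on each interval $(0,T)$, uniformly in $u$;
\item under \pref{ad}, for each $T$ there is a constant $C_T$ such that
\[\Vert Y_{\alpha,u}(t)-Y_{\beta,u}(t)\Vert\leq C_T\Vert\alpha-\beta\Vert,\quad\forall\alpha,\beta\in E,\ u\in V,\ t\in[0,T];\]
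\item under \pref{ad}, for each $\alpha_0\in E$, $\sup_{u\in V}\Vert Y_{\alpha,u}(t)-\alpha_0\Vert\to0$ as $(t,\alpha)\to(0,\alpha_0)$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $T>0$ and equip $L^q(0,T)$ with the norm $\Vert g\Vert_\theta:=\Vert e^{-\theta\cdot}g\Vert_{L^q}$, where $q=1$, or $q\in\{1,\infty\}$ if $\alpha\in E_0$. The map $\Gamma_\alpha$ sends this space into itself. By Young's inequality, its Lipschitz constant is at most
\[\frac{1+C_1}{1+\theta}+\frac{C_1\Vert b\Vert_{L^2}}{\sqrt{2\theta}},\]
which is less than $1/2$ for $\theta$ large. This gives existence and uniqueness on each $(0,T)$, together with
\[\Vert g_{\alpha,u}\Vert_\theta\leq2\Vert\Gamma_\alpha0\Vert_\theta,\qquad\Vert g_{\alpha,u}-g_{\beta,u}\Vert_\theta\leq2\Vert\Gamma_\alpha g_{\beta,u}-\Gamma_\beta g_{\beta,u}\Vert_\theta.\]
The first bound with $q=\infty$ proves the first claim. Since
\[\vert\Gamma_\alpha g-\Gamma_\beta g\vert\leq(1+C_1)\Vert\alpha-\beta\Vert+C_1\vert\Psi(\alpha-\beta)\vert,\]
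the second bound with $q=1$, lemma \ref{adm} and \pref{duhamel} prove the second claim. For the third one, let $\beta\in E_0$ and $t\leq T$, and write
\[\Vert Y_{\alpha,u}(t)-\alpha_0\Vert\leq C_T\Vert\alpha-\beta\Vert+\Vert Y_{\beta,u}(t)-\beta\Vert+\Vert\beta-\alpha_0\Vert.\]
The middle term tends to $0$ with $t$, uniformly in $u$, by the first claim and \pref{duhamel}. It remains to take $\beta$ close to $\alpha_0$.
\end{proof}

\begin{Remark}
For $\alpha\in E_0$, the state $Y_{\alpha,u}$ stays in $E_0$, and $y_{\alpha,u}$ is the unique solution of \pref{state} which is locally Lipschitz on $[0,+\infty)$. Under \pref{ad}, the other trajectories are the limits of these. For kernels in $L^1\cap L^2$ we therefore recover the trajectories of \cite{ct}, which depend continuously on $\alpha$ as well.
\end{Remark}

\subsection{Continuity properties of the value function}

Formula \pref{defv} defines a bounded function $v$ on $E_0$, and on the whole of $E$ when \pref{ad} holds. We denote by $e_1$ the first vector of the canonical basis of $\R^d$, and set $x_1:=x\cdot e_1$.

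\begin{prop}\label{cont}
If \pref{ad} holds, then $v$ is uniformly continuous on $E$. If \pref{ad} fails, then for $F(x,u,m)=\vert m\vert e_1$ and $L(x,u)=\arctan x_1$, the function $v:E_0\to\R$ is discontinuous at $0$.
\end{prop}

\begin{proof}
Under \pref{ad}, proposition \ref{cauchy} gives, for every $T>0$,
\[\vert v(\alpha)-v(\beta)\vert\leq C_2TC_T\Vert\alpha-\beta\Vert+\frac{2\sup\vert L\vert}{\lambda}e^{-\lambda T},\]
whence the first claim.

If \pref{ad} fails, lemma \ref{adm} provides $\alpha_n\in E_0$ with $\Vert\alpha_n\Vert\to0$ and $\int_0^1\vert\Psi\alpha_n\vert\to+\infty$. The corresponding trajectories satisfy $\dot y_n=\vert m_n\vert e_1$, with $m_n=\Psi\alpha_n+b*g_n$ and $g_n=\dot y_n+y_n$. Set $I_n:=\int_0^1\vert m_n\vert$. Then $\Vert g_n\Vert_{L^1(0,1)}\leq\Vert\alpha_n\Vert+2I_n$, so that
\[\int_0^1\vert\Psi\alpha_n\vert\leq I_n+\Vert b\Vert_{L^1(0,1)}(\Vert\alpha_n\Vert+2I_n).\]
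Hence $I_n\to+\infty$. Now $y_n\cdot e_1\geq-\Vert\alpha_n\Vert$ on $[0,1]$ and $y_n\cdot e_1\geq I_n-\Vert\alpha_n\Vert$ on $[1,+\infty)$. Therefore $\liminf_n v(\alpha_n)\geq\pi e^{-\lambda}/(2\lambda)$, whereas $v(0)=0$.
\end{proof}

\section{Dynamic programming principle}\label{sec2}

We shall only need the principle for regular initial states.

\begin{prop}\label{dpp}
For $\alpha\in E_0$ and $t\geq0$,
\begin{equation}\label{ppd}
v(\alpha)=\inf_{u\in V}\left\{\int_0^te^{-\lambda s}L(y_{\alpha,u}(s),u(s))ds+e^{-\lambda t}v(Y_{\alpha,u}(t))\right\}.
\end{equation}
\end{prop}

\begin{proof}
By uniqueness on $(0,t)$, the restriction of $Y_{\alpha,u}$ to $[0,t]$ depends only on the restriction of $u$ to $(0,t)$. Set $\beta:=Y_{\alpha,u}(t)\in E_0$ and $u':=u(t+\cdot)$. Since \pref{state} is autonomous, uniqueness also gives $y_{\alpha,u}(t+\cdot)=y_{\beta,u'}$. The cost of $u$ is thus
\[\int_0^te^{-\lambda s}L(y_{\alpha,u}(s),u(s))ds+e^{-\lambda t}\int_0^{+\infty}e^{-\lambda s}L(y_{\beta,u'}(s),u'(s))ds.\]
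The control $u'$ and the restriction of $u$ to $(0,t)$ can be chosen independently. Minimizing first with respect to $u'$ yields \pref{ppd}.
\end{proof}

\section{Viscosity solutions and Hamilton-Jacobi-Bellman equations}\label{sec3}

\subsection{Preliminaries}

Let $H:E_0\times\R^d\to\R$ be given by \pref{defH}. A difference of maxima is bounded by the maximum of the differences, so {\bf(H1)}--{\bf(H3)} give a constant $C_0\geq0$ such that
\begin{align}
\vert H(\alpha,p)-H(\beta,p)\vert&\leq C_0(1+\vert p\vert)\big(\Vert\alpha-\beta\Vert+\vert\A(\alpha-\beta)\vert\big),\label{S1}\\
\vert H(\alpha,p)-H(\alpha,q)\vert&\leq C_0\vert p-q\vert(1+\Vert\alpha\Vert_1),\label{S2}
\end{align}
for all $\alpha,\beta\in E_0$ and $p,q\in\R^d$. The function $\tilde H(\alpha,p):=H(\alpha,p)-x\cdot p$ satisfies the same inequalities with the constant $C_0+1$. For $\phi\in C^1(E,\R)$ (in the sense of Fr\'echet) and $\alpha=(x,z)\in E_0$, we set
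\begin{equation}\label{defG}
\begin{split}
G_\phi(\alpha)&:=H(\alpha,\nabla_x\phi(\alpha))+\ip{D_z\phi(\alpha)}{\dot z}\\
&\phantom{:}=\tilde H(\alpha,\nabla_x\phi(\alpha))+\ip{D\phi(\alpha)}{\Lambda\alpha}.
\end{split}
\end{equation}

Fix $\phi\in C^1(E,\R)$ and $\alpha\in E_0$. For $u\in V$, write $Y(t)=(y(t),z_t)$ for $Y_{\alpha,u}(t)$ and define
\[h_u(t,\bar u):=-L(y(t),\bar u)-\nabla_x\phi(Y(t))\cdot F(y(t),\bar u,\A Y(t)),\quad\bar u\in K.\]
The defect of optimality of $u$ at time $t$ is
\[\Delta_u(t):=\max_{\bar u\in K}h_u(t,\bar u)-h_u(t,u(t))\geq0.\]
By \pref{derX} and the chain rule,
\begin{equation}\label{chain}
\begin{split}
\int_0^te^{-\lambda s}L(y(s),&u(s))ds+e^{-\lambda t}\phi(Y(t))\\
&=\phi(\alpha)-\int_0^te^{-\lambda s}\big((\lambda\phi+G_\phi)(Y(s))-\Delta_u(s)\big)ds.
\end{split}
\end{equation}
Since $\A$ may be unbounded on every ball of $E$, no constant control needs to be nearly optimal in \pref{defH} on a whole ball. We shall use piecewise constant controls instead.

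\begin{lem}\label{sample}
Let $\phi\in C^1(E,\R)$, $\alpha\in E_0$, $t_0>0$ and $c>0$. There exists $u\in V$ such that $\Delta_u\leq c$ on $[0,t_0]$.
\end{lem}

\begin{proof}
By proposition \ref{cauchy}, the functions $g_{\alpha,u}$, $u\in V$, are uniformly bounded on $(0,t_0)$. Hence the $y_{\alpha,u}$ and, by \pref{derX} and \pref{normX}, the $Y_{\alpha,u}$ are equi-Lipschitz on $[0,t_0]$. The past $z$ being fixed, Ascoli's theorem shows that the points $Y_{\alpha,u}(t)$, $t\leq t_0$, lie in a compact subset of $E$, on which $\nabla_x\phi$ is bounded and uniformly continuous. The functions $\A Y_{\alpha,u}=\Psi\alpha+b*g_{\alpha,u}$ are uniformly bounded and equicontinuous on $[0,t_0]$, because $b$ is locally integrable.

Consequently there is $\tau>0$ such that $\vert h_u(t,\bar u)-h_u(s,\bar u)\vert\leq c/2$ for all $u\in V$, $\bar u\in K$ and $s,t\in[0,t_0]$ with $\vert t-s\vert\leq\tau$. The function $h_u(i\tau,\cdot)$ depends only on the restriction of $u$ to $(0,i\tau)$. We may therefore define $u$ inductively, by taking for its value on $[i\tau,(i+1)\tau)$ a maximizer of $h_u(i\tau,\cdot)$. This control satisfies $\Delta_u\leq c$.
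\end{proof}

\subsection{Definition of viscosity solutions}

\begin{defi}\label{defvisc}
Let $w:E\to\R$.
\begin{enumerate}
\item $w$ is a viscosity subsolution of \pref{hjb} if it is upper semicontinuous and, whenever $\phi\in C^1(E,\R)$ and $w-\phi$ has a local maximum at $\alpha_0\in E$,
\[\lambda w(\alpha_0)+\liminf_{\alpha\in E_0\to\alpha_0}G_\phi(\alpha)\leq0.\]
\item $w$ is a viscosity supersolution of \pref{hjb} if it is lower semicontinuous and, whenever $\phi\in C^1(E,\R)$ and $w-\phi$ has a local minimum at $\alpha_0\in E$,
\[\lambda w(\alpha_0)+\limsup_{\alpha\in E_0\to\alpha_0}G_\phi(\alpha)\geq0.\]
\item A bounded $w$ is a viscosity solution of \pref{hjb} if its upper semicontinuous envelope $w^*$ is a subsolution and its lower semicontinuous envelope $w_*$ is a supersolution.
\end{enumerate}
\end{defi}

Here $\liminf$ is the limit, as $r\to0^+$, of the infimum over $E_0\cap B(\alpha_0,r)$, and similarly for $\limsup$.

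\begin{Remark}
If $\A$ has a kernel $A\in L^2$, then $H$ is continuous on $E\times\R^d$ and can be taken out of the limits. We then obtain the definition of \cite{ct}, with the same test functions, but without its a priori continuity requirements.
\end{Remark}

\subsection{The value function is a viscosity solution}

\begin{prop}\label{vvisc}
Assume {\bf(H1)}--{\bf(H3)} and \pref{ad}. Then $v$ is a viscosity solution of \pref{hjb}.
\end{prop}

\begin{proof}
By proposition \ref{cont}, $v$ is continuous.

\smallskip

{\bf Step 1}: $v$ is a subsolution. If not, there are $\alpha_0\in E$, $\phi\in C^1(E,\R)$, $c>0$ and an open ball $B$ centered at $\alpha_0$ such that
\[v(\alpha_0)=\phi(\alpha_0),\qquad v\leq\phi\mbox{ on }B,\qquad\lambda\phi+G_\phi\geq2c\mbox{ on }B\cap E_0.\]
By proposition \ref{cauchy}, there are $t_0>0$ and a neighbourhood $U$ of $\alpha_0$ such that $Y_{\alpha,u}(t)\in B\cap E_0$ for all $\alpha\in U\cap E_0$, $u\in V$ and $t\leq t_0$. Given $\alpha\in U\cap E_0$, take $u$ as in lemma \ref{sample}. Then \pref{ppd} and \pref{chain} give
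\[v(\alpha)\leq\phi(\alpha)-c\int_0^{t_0}e^{-\lambda s}ds.\]
Letting $\alpha\to\alpha_0$, we reach a contradiction.

\smallskip

{\bf Step 2}: $v$ is a supersolution. If not, we have in the same way
\[v(\alpha_0)=\phi(\alpha_0),\qquad v\geq\phi\mbox{ on }B,\qquad\lambda\phi+G_\phi\leq-c\mbox{ on }B\cap E_0.\]
Choose $t_0$ and $U$ as above. Since $\Delta_u\geq0$ for every $u$, \pref{ppd} and \pref{chain} give $v(\alpha)\geq\phi(\alpha)+c\int_0^{t_0}e^{-\lambda s}ds$ for all $\alpha\in U\cap E_0$. This is again impossible as $\alpha\to\alpha_0$.
\end{proof}

\section{Comparison and uniqueness}\label{sec4}

\subsection{Preliminaries}

Two difficulties have to be overcome. First, the term $\vert\A(\alpha-\beta)\vert$ in \pref{S1} need not be small when $\alpha$ and $\beta$ are close in $E$. It will be absorbed by the transport term of a suitable penalization. Second, without weak semicontinuity, penalized suprema need not be attained, and a perturbation $\psi$ which restores a maximum is only useful if $\ip{D\psi(\alpha)}{\Lambda\alpha}$ is controlled from above.

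We start with the penalization. Under \pref{ad}, for $N>0$, $\omega>0$ and $\delta\geq0$, set
\begin{equation}\label{defrho}
\rho_\delta(\zeta):=\sqrt{\delta^2+\Vert\zeta\Vert^2}+N\int_0^{+\infty}e^{-\omega t}\sqrt{\delta^2+\vert\Psi\zeta(t)\vert^2}\,dt,\qquad\zeta\in E.
\end{equation}
By lemma \ref{adm}, $\rho_0$ is an equivalent norm on $E$, and
\begin{equation}\label{rho0}
\Vert\zeta\Vert\leq\rho_0(\zeta)\leq\rho_\delta(\zeta)\leq\rho_0(\zeta)+\delta(1+N/\omega).
\end{equation}

\begin{lem}\label{penal}
Assume \pref{ad} and let $N>0$. There exists $\omega>0$ such that, for every $\delta>0$, $\rho_\delta\in C^1(E,\R)$, $\vert\nabla_x\rho_\delta\vert\leq2$ on $E$, and
\begin{equation}\label{dissip}
\ip{D\rho_\delta(\zeta)}{\Lambda\zeta}\geq N\vert\A\zeta\vert-\omega\rho_\delta(\zeta),\qquad\forall\zeta\in E_0.
\end{equation}
\end{lem}

\begin{proof}
For each $e\in\R^d$, $\Vert\Psi(Je)\Vert_{L^1_\omega}\to0$ as $\omega\to+\infty$, by dominated convergence. As $\R^d$ is finite-dimensional, we can fix $\omega$ such that $N\Vert\Psi(Je)\Vert_{L^1_\omega}\leq\vert e\vert$ for all $e$. Then $\rho_\delta$ is $2$-Lipschitz in the variable $x$.

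The first term of \pref{defrho} is smooth. Write the second one as $NI(\zeta)$ and put $j(m):=\sqrt{\delta^2+\vert m\vert^2}$. Then $\vert\nabla j\vert\leq1$ and $\nabla j$ is $1/\delta$-Lipschitz. By dominated convergence, $I$ is G\^ateaux differentiable, with
\[\ip{DI(\zeta)}{h}=\int_0^{+\infty}e^{-\omega t}\,\nabla j(\Psi\zeta(t))\cdot\Psi h(t)\,dt.\]
For $R>0$ and $\Vert h\Vert\leq1$, we split the integral according to whether $\vert\Psi h\vert\leq R$ or not, and obtain
\[\Vert DI(\zeta)-DI(\zeta')\Vert\leq\frac R\delta\Vert\Psi(\zeta-\zeta')\Vert_{L^1_\omega}+2\sup_{\Vert h\Vert\leq1}\int_{\{\vert\Psi h\vert>R\}}e^{-\omega t}\vert\Psi h(t)\vert dt.\]
The closed unit ball of $E$ is weakly compact, hence so is its image in $L^1_\omega$. By the Dunford-Pettis theorem (weakly compact subsets of $L^1$ of a finite measure are uniformly integrable, see \cite[Theorem 4.30]{brezis}), the last supremum tends to $0$ as $R\to+\infty$. Thus $DI$ is continuous, and $\rho_\delta$ is of class $C^1$.

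Finally, let $\zeta\in E_0$. By \pref{shift}, for $s\geq0$,
\[\rho_\delta(S(s)\zeta)\leq\sqrt{\delta^2+\Vert\zeta\Vert^2}+Ne^{\omega s}\int_s^{+\infty}e^{-\omega t}j(\Psi\zeta(t))dt,\]
with equality at $s=0$. The function $\Psi\zeta$ is continuous and $\Psi\zeta(0)=\A\zeta$. Comparing the right derivatives at $0$, we get
\[-\ip{D\rho_\delta(\zeta)}{\Lambda\zeta}\leq\omega NI(\zeta)-Nj(\A\zeta),\]
which implies \pref{dissip}.
\end{proof}

We now turn to the existence of maxima. The distance of D.~Tataru \cite{tataru} is
\[d_S(\alpha,a):=\inf_{t\geq0}\{t+\Vert\alpha-S(t)a\Vert\}.\]
Smoothing it in the manner of \cite{feng,ckt} produces bump functions which are adapted to $\Lambda$.

\begin{lem}\label{bump}
For $a\in E$ and $r>0$, there exists $\chi=\chi_{a,r}\in C^1(E,[0,1])$ such that $\chi(a)=1$, $\chi(\alpha)=0$ if $d_S(\alpha,a)\geq6r$, and
\[\Vert D\chi\Vert\leq\frac1r\mbox{ on }E,\qquad\ip{D\chi(\alpha)}{\Lambda\alpha}\leq\frac2r\mbox{ for }\alpha\in E_0.\]
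\end{lem}

\begin{proof}
Choose $\sigma\in(0,r]$ such that $\Vert S(t)a-a\Vert\leq r$ for $t\in[0,\sigma]$, and set
\[\tau(\alpha):=-\sigma\log\left(\frac1\sigma\int_0^{+\infty}\exp\Big(-\frac{2t+\sqrt{\sigma^2+\Vert\alpha-S(t)a\Vert^2}}{\sigma}\Big)dt\right).\]
Differentiation under the integral sign shows that $\tau$ is $C^1$, with $\Vert D\tau\Vert\leq1$. The integrand is at most $e^{-t/\sigma}e^{-d_S(\alpha,a)/\sigma}$, so $\tau\geq d_S(\cdot,a)$. Restricting the integral to $[0,\sigma]$ gives $\tau(a)\leq3\sigma+r\leq4r$. For $h\geq0$, restricting it to $[h,+\infty)$ and using $\Vert S(h)\alpha-S(t+h)a\Vert\leq\Vert\alpha-S(t)a\Vert$ gives
\[\tau(S(h)\alpha)\leq\tau(\alpha)+2h.\]
Hence $\ip{D\tau(\alpha)}{\Lambda\alpha}\geq-2$ on $E_0$. We take $\chi:=\vartheta(\tau/r)$, where $\vartheta\in C^1(\R)$ equals $1$ on $(-\infty,4]$, vanishes on $[6,+\infty)$ and satisfies $-1\leq\vartheta'\leq0$.
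\end{proof}

Points of $E^3$ are written $a=(a^1,a^2,a^3)$, and $D_l$ is the gradient with respect to $a^l$.

\begin{lem}\label{varp}
Let $\Phi:E^3\to\R\cup\{-\infty\}$ be upper semicontinuous, bounded from above and not identically $-\infty$, and let $\kappa>0$. There exists $\psi\in C^1(E^3,[0,\kappa])$ such that $\Phi+\psi$ attains its maximum and, for $l=1,2,3$,
\begin{equation}\label{psi}
\Vert D_l\psi\Vert\leq\kappa\mbox{ on }E^3,\qquad\ip{D_l\psi(a)}{\Lambda a^l}\leq\kappa\mbox{ whenever }a^l\in E_0.
\end{equation}
\end{lem}

\begin{proof}
For $i\geq1$, let $r_i:=2^{-i}$ and $c_i:=\kappa4^{-i}/2$. Starting from $\Phi_1:=\Phi$, we choose inductively $a_i\in E^3$ such that $\Phi_i(a_i)>\sup\Phi_i-c_i/2$, and we set
\[B_i(a):=\prod_{l=1}^3\chi_{a_i^l,r_i}(a^l),\qquad\Phi_{i+1}:=\Phi_i+c_iB_i.\]
Since $\sum_i2c_i/r_i=\kappa$, the function $\psi:=\sum_ic_iB_i$ is $C^1$, takes its values in $[0,\kappa]$ and satisfies \pref{psi}. Moreover $\Phi_i\leq\Phi+\psi\leq\Phi_i+\sum_{j\geq i}c_j$, so $(a_i)$ is a maximizing sequence for $\Phi+\psi$. By upper semicontinuity, it is enough to show that it converges.

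We have $\sup\Phi_{i+1}\geq\Phi_i(a_i)+c_i>\sup\Phi_i+c_i/2$. Hence $\Phi_{i+1}(a_{i+1})>\sup\Phi_i$, which forces $B_i(a_{i+1})>0$. Fix $l$. By lemma \ref{bump}, there are $t_i\geq0$ with
\[t_i+\Vert a^l_{i+1}-S(t_i)a^l_i\Vert<6r_i.\]
As $S$ is a contraction semigroup, it follows that
\[\Vert a^l_j-S(t_i+\dots+t_{j-1})a^l_i\Vert\leq12r_i,\qquad\forall j>i.\]
For fixed $i$, $S(t_i+\dots+t_{j-1})a^l_i$ converges as $j\to\infty$, because $\sum_jt_j<+\infty$. Therefore $\limsup_{j,j'\to\infty}\Vert a^l_j-a^l_{j'}\Vert\leq24r_i$ for every $i$, and $(a^l_j)_j$ is a Cauchy sequence.
\end{proof}

\subsection{Comparison theorem}

The next result uses neither the form \pref{defH} of the Hamiltonian nor its convexity.

\begin{thm}\label{compa}
Assume {\bf(H2)} and \pref{ad}. Let $\lambda>0$ and let $H:E_0\times\R^d\to\R$ be any function satisfying \pref{S1} and \pref{S2}. If $w_1$ is a viscosity subsolution of \pref{hjb} which is bounded from above, and $w_2$ is a viscosity supersolution which is bounded from below, then $w_1\leq w_2$ on $E$.
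\end{thm}

\begin{proof}
Set $C:=C_0+1$, so that $\tilde H$ satisfies \pref{S1} and \pref{S2} with the constant $C$. Take $N:=3C$ in \pref{defrho}, and take $\omega$ as in lemma \ref{penal}.

\medskip

{\bf Step 1}: penalization with three variables. For $\eps>0$, define
\[M_\eps:=\sup_{\alpha,\beta\in E,\ \xi\in E_0}\left\{w_1(\alpha)-w_2(\beta)-\frac{\rho_0(\alpha-\xi)+\rho_0(\beta-\xi)}{\eps}\right\}.\]
This number is finite and nondecreasing in $\eps$. By the density of $E_0$, it is at least $\sup_E(w_1-w_2)$. It therefore has a finite limit $M\geq\sup_E(w_1-w_2)$ as $\eps\to0^+$, and we have to show that $M\leq0$.

Let $\ell(\xi):=\log(1+\Vert\xi\Vert_1^2)$ on $E_0$ and $\ell:=+\infty$ on $E\setminus E_0$. This function is lower semicontinuous on $E$, since bounded sequences of $H^1$ have weakly convergent subsequences and $z\mapsto z(0)$ is weakly continuous on $H^1$. For $\eps\in(0,1/2]$ and $\delta>0$, set
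\[\Phi(\alpha,\beta,\xi):=w_1(\alpha)-w_2(\beta)-\frac{\rho_\delta(\alpha-\xi)+\rho_\delta(\beta-\xi)}{\eps}-\delta\ell(\xi)\]
and $M_{\eps,\delta}:=\sup_{E^3}\Phi$. By \pref{rho0}, $M_{\eps,\delta}\leq M_\eps$ and $M_{\eps,\delta}\to M_\eps$ as $\delta\to0^+$.

For $\kappa\in(0,1]$, let $\psi$ be given by lemma \ref{varp} and let $(\hat\alpha,\hat\beta,\hat\xi)$ be a maximum point of $\Phi+\psi$. Then $\Phi(\hat\alpha,\hat\beta,\hat\xi)\geq M_{\eps,\delta}-\kappa$. In particular, $\delta\ell(\hat\xi)\leq\sup w_1-\inf w_2-M_{\eps,\delta}+1$. Hence $\hat\xi\in E_0$ and
\begin{equation}\label{defR}
1+C(1+\Vert\hat\xi\Vert_1)\leq R,
\end{equation}
where $R$ depends on $\eps$ and $\delta$, but not on $\kappa$. Put
\[P_1:=\frac1\eps\rho_\delta(\hat\alpha-\hat\xi),\qquad P_2:=\frac1\eps\rho_\delta(\hat\beta-\hat\xi).\]
Since $\Phi(\hat\alpha,\hat\beta,\hat\xi)+(P_1+P_2)/2\leq M_{2\eps}$, we have
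\begin{equation}\label{estP}
P_1+P_2\leq2(M_{2\eps}-M_{\eps,\delta}+\kappa),\qquad w_1(\hat\alpha)-w_2(\hat\beta)\geq M_{\eps,\delta}-\kappa.
\end{equation}
We finally set
\[Q_1:=\frac1\eps D\rho_\delta(\hat\alpha-\hat\xi),\qquad Q_2:=-\frac1\eps D\rho_\delta(\hat\beta-\hat\xi),\]
and denote by $q_1$ and $q_2$ their components in $\R^d$.

\medskip

{\bf Step 2}: transfer of the viscosity inequalities to $\hat\xi$. The function $w_1-\phi_1$ is maximal at $\hat\alpha$, where
\[\phi_1(\alpha):=\frac1\eps\rho_\delta(\alpha-\hat\xi)-\psi(\alpha,\hat\beta,\hat\xi).\]
Let $\alpha\in E_0$ and $\zeta:=\alpha-\hat\xi\in E_0$. We have $1+\vert\nabla_x\phi_1\vert\leq2+2/\eps\leq3/\eps$, so \pref{S1} and \pref{rho0} give
\[\tilde H(\alpha,\nabla_x\phi_1(\alpha))\geq\tilde H(\hat\xi,\nabla_x\phi_1(\alpha))-\frac N\eps\big(\rho_\delta(\zeta)+\vert\A\zeta\vert\big).\]
Writing $\Lambda\alpha=\Lambda\hat\xi+\Lambda\zeta$ and using \pref{dissip} and \pref{psi}, we also get
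\[\ip{D\phi_1(\alpha)}{\Lambda\alpha}\geq\frac1\eps\ip{D\rho_\delta(\zeta)}{\Lambda\hat\xi}+\frac N\eps\vert\A\zeta\vert-\frac\omega\eps\rho_\delta(\zeta)-\kappa.\]
When these two inequalities are added, the terms in $\vert\A\zeta\vert$ cancel:
\[G_{\phi_1}(\alpha)\geq\tilde H(\hat\xi,\nabla_x\phi_1(\alpha))+\frac1\eps\ip{D\rho_\delta(\zeta)}{\Lambda\hat\xi}-\frac{N+\omega}\eps\rho_\delta(\zeta)-\kappa.\]
The right-hand side is a continuous function of $\alpha\in E$, so we can pass to the limit $\alpha\to\hat\alpha$ in the subsolution inequality. Since $\vert\nabla_x\phi_1(\hat\alpha)-q_1\vert\leq\kappa$, \pref{S2} and \pref{defR} yield
\begin{equation}\label{sub}
\lambda w_1(\hat\alpha)+\tilde H(\hat\xi,q_1)+\ip{Q_1}{\Lambda\hat\xi}\leq(N+\omega)P_1+\kappa R.
\end{equation}

Likewise, $w_2-\phi_2$ is minimal at $\hat\beta$, where
\[\phi_2(\beta):=-\frac1\eps\rho_\delta(\beta-\hat\xi)+\psi(\hat\alpha,\beta,\hat\xi).\]
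For $\beta\in E_0$ and $\zeta:=\beta-\hat\xi$, the same estimates give
\[G_{\phi_2}(\beta)\leq\tilde H(\hat\xi,\nabla_x\phi_2(\beta))-\frac1\eps\ip{D\rho_\delta(\zeta)}{\Lambda\hat\xi}+\frac{N+\omega}\eps\rho_\delta(\zeta)+\kappa,\]
and therefore
\begin{equation}\label{super}
\lambda w_2(\hat\beta)+\tilde H(\hat\xi,q_2)+\ip{Q_2}{\Lambda\hat\xi}\geq-(N+\omega)P_2-\kappa R.
\end{equation}

Choose $g\in\R^d$ such that $\vert g\vert=C(1+\Vert\hat\xi\Vert_1)$ and $g\cdot(q_1-q_2)=\vert g\vert\,\vert q_1-q_2\vert$. By \pref{S2},
\[\tilde H(\hat\xi,q_2)-\tilde H(\hat\xi,q_1)\leq g\cdot(q_1-q_2)=\ip{Q_1-Q_2}{Jg}.\]
Subtracting \pref{super} from \pref{sub}, we thus obtain
\begin{equation}\label{diff}
\lambda\big(w_1(\hat\alpha)-w_2(\hat\beta)\big)\leq\ip{Q_1-Q_2}{Jg-\Lambda\hat\xi}+(N+\omega)(P_1+P_2)+2\kappa R.
\end{equation}

\medskip

{\bf Step 3}: variation of the third variable. By lemma \ref{flow}, the curve $\xi(t):=X_{\hat\xi,g}(t)$, $t\geq0$, stays in $E_0$ and has initial velocity $Jg-\Lambda\hat\xi$. The function $t\mapsto(\Phi+\psi)(\hat\alpha,\hat\beta,\xi(t))$ is maximal at $t=0$, so its right derivative there is nonpositive. If $\hat x$ denotes the component of $\hat\xi$ in $\R^d$, this reads, thanks to \pref{normX},
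\[\ip{Q_1-Q_2+D_3\psi(\hat\alpha,\hat\beta,\hat\xi)}{Jg-\Lambda\hat\xi}\leq\delta\,\frac{\vert\hat x\vert^2+\vert g-\hat x\vert^2}{1+\Vert\hat\xi\Vert_1^2}\leq C'\delta,\]
with $C':=1+2(C+1)^2$. By \pref{psi} and \pref{defR},
\[\ip{D_3\psi(\hat\alpha,\hat\beta,\hat\xi)}{Jg-\Lambda\hat\xi}\geq-\kappa\vert g\vert-\kappa\geq-\kappa R.\]
Hence
\begin{equation}\label{third}
\ip{Q_1-Q_2}{Jg-\Lambda\hat\xi}\leq C'\delta+\kappa R.
\end{equation}

\medskip

{\bf Step 4}: conclusion. Combining \pref{estP}, \pref{diff} and \pref{third}, we find
\[\lambda(M_{\eps,\delta}-\kappa)\leq2(N+\omega)(M_{2\eps}-M_{\eps,\delta}+\kappa)+C'\delta+3\kappa R.\]
We let $\kappa\to0^+$ and then $\delta\to0^+$, and get $\lambda M_\eps\leq2(N+\omega)(M_{2\eps}-M_\eps)$. The constants $N$ and $\omega$ do not depend on $\eps$, so letting $\eps\to0^+$ gives $\lambda M\leq0$.
\end{proof}

We can now characterize the value function.

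\begin{thm}\label{main}
Assume {\bf(H1)}--{\bf(H3)} and \pref{ad}. Then the value function \pref{defv} is bounded and uniformly continuous on $E$, and it is the only bounded viscosity solution of \pref{hjb}--\pref{defH}.
\end{thm}

\begin{proof}
By propositions \ref{cont} and \ref{vvisc}, $v$ is a bounded, uniformly continuous solution. If $w$ is any bounded solution, theorem \ref{compa} gives $w^*\leq v\leq w_*$, hence $w=v$.
\end{proof}

\subsection{Necessity of the admissibility condition}

When \pref{ad} fails, the transport term of a test function is no longer able to compensate for the memory term.

\begin{prop}\label{nonuniq}
Assume {\bf(H2)} and suppose that \pref{ad} fails. There is a Lipschitz function $f:\R_+\to\R$ with the following property. For $F(x,u,m)=f(\vert m\vert)e_1$, $L=0$ and any $\lambda>0$, all the functions
\[w_\theta(x,z):=\theta+\arctan x_1,\qquad\theta\in\R,\]
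are viscosity solutions of \pref{hjb}--\pref{defH}.
\end{prop}

\begin{proof}
{\bf Step 1}: construction of $f$. Let $R_1:=1$. Given $R_n$, lemma \ref{adm} with $t_0=1/n$ provides $\zeta_n\in E_0$ such that
\[\Vert\zeta_n\Vert\leq\frac1n,\qquad\int_0^{1/n}\vert\Psi\zeta_n\vert\geq nR_n.\]
We set $R_n':=\max_{[0,1/n]}\vert\Psi\zeta_n\vert\geq R_n$ and $R_{n+1}:=2R_n'$. Let $f$ be the continuous function such that $f(0)=0$, $f(r)=(-1)^nr$ on $[R_n,R_n']$, and $f$ is affine on $[0,R_1]$ and on each $[R_n',R_{n+1}]$. It is $3$-Lipschitz and $\vert f(r)\vert\leq r$. In particular, $\vert f(r)-(-1)^nr\vert\leq2R_n$ on $[0,R_n']$. For every $a\in E_0$ we therefore have
\begin{equation}\label{estf}
\Big\vert f(\vert\Psi a+\Psi\zeta_n\vert)-(-1)^n\vert\Psi\zeta_n\vert\Big\vert\leq3\Vert\Psi a\Vert_\infty+2R_n\quad\mbox{on }[0,1/n].
\end{equation}

\smallskip

{\bf Step 2}: the viscosity inequalities. Suppose that $w_\theta-\phi$ has a local extremum at $\alpha_0$, with $\phi\in C^1(E,\R)$. Then $c:=\partial_{x_1}\phi(\alpha_0)=\partial_{x_1}w_\theta(\alpha_0)>0$. Let $B$ be any open ball centered at $\alpha_0$, so small that $\phi$ and $D\phi$ are bounded on $B$ and $c/2\leq\partial_{x_1}\phi\leq2c$ on $B$. Pick $a\in B\cap E_0$. For $n$ large, the curve
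\[\alpha_n(t):=S(t)(a+\zeta_n),\qquad t\in[0,1/n],\]
lies in $B\cap E_0$. If $y_n(t)$ is its component in $\R^d$, \pref{defG} and \pref{derX} give
\[\begin{split}
G_\phi(\alpha_n(t))=&-\frac d{dt}\phi(\alpha_n(t))-y_n(t)\cdot\nabla_x\phi(\alpha_n(t))\\
&-\partial_{x_1}\phi(\alpha_n(t))\,f\big(\vert\Psi a(t)+\Psi\zeta_n(t)\vert\big).
\end{split}\]
The integral over $[0,1/n]$ of the first two terms on the right is bounded by a constant $C_B$ which does not depend on $n$. With \pref{estf}, we get
\[(-1)^{n+1}\int_0^{1/n}G_\phi(\alpha_n(t))dt\geq\frac c2nR_n-\frac{2c}n\big(3\Vert\Psi a\Vert_\infty+2R_n\big)-C_B,\]
and the right-hand side tends to $+\infty$. Hence $G_\phi$ is bounded neither from above nor from below on $B\cap E_0$. As $B$ is arbitrarily small, the lower and upper limits of $G_\phi$ at $\alpha_0$ are $-\infty$ and $+\infty$. Both inequalities of definition \ref{defvisc} are thus satisfied.
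\end{proof}

The functions $w_\theta$ are bounded, Lipschitz and depend on $x$ only. Uniqueness is therefore not restored by the continuity requirements of \cite{ct}. Altogether, we have obtained:

\begin{thm}\label{equiv}
Let $\A$ satisfy {\bf(H2)}. The following statements are equivalent, where ``all data'' means all $F$, $L$ and $\lambda$ satisfying {\bf(H1)} and {\bf(H3)}:
\begin{enumerate}
\item $\A$ satisfies \pref{ad};
\item for all data, every bounded viscosity subsolution of \pref{hjb}--\pref{defH} lies below every bounded viscosity supersolution;
\item for all data, \pref{hjb}--\pref{defH} has exactly one bounded viscosity solution;
\item for all data, the value function is continuous on $E_0$ for the norm of $E$.
\end{enumerate}
\end{thm}

\begin{proof}
The first statement implies the others by theorems \ref{compa} and \ref{main}. If it fails, the second and the third fail by proposition \ref{nonuniq}, and the fourth fails by proposition \ref{cont}.
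\end{proof}

\section{Examples and concluding remarks}\label{sec5}

\subsection{Delays and singular kernels}

Let $\mu$ be a $k\times d$ matrix-valued Radon measure on the open half-line $(0,+\infty)$. Its total variation $\vert\mu\vert$ may be infinite near $0$ and near $+\infty$. For a $k\times d$ matrix $A_0$, consider
\begin{equation}\label{levy}
\A z:=A_0z(0)+\int_{(0,+\infty)}\mu(ds)\big(z(s)-z(0){\bf 1}_{(0,1]}(s)\big),
\end{equation}
and set $\nu(r):=\vert\mu\vert((r,r+1])$ for $r>0$.

\begin{prop}\label{meas}
If $\nu\in L^2(0,+\infty)$, then \pref{levy} satisfies {\bf(H2)} and \pref{ad}. If $d=k=1$ and $\mu$ has a constant sign, then $\nu\in L^2(0,+\infty)$ is also necessary for \pref{ad}.
\end{prop}

\begin{proof}
Let $z\in H^1$. We have $\vert z(s)-z(0)\vert\leq\int_0^s\vert\dot z\vert$ for $s\leq1$, and $\vert z(s)\vert\leq\int_{s-1}^s(\vert z\vert+\vert\dot z\vert)$ for $s>1$. By Fubini's theorem, the integral in \pref{levy} is bounded by $\int_0^{+\infty}(\vert z\vert+\vert\dot z\vert)\nu$, which gives {\bf(H2)}. For $z\in C_c^\infty((0,+\infty),\R^d)$, Fubini's theorem again gives
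\[\int_0^1\vert\A\,z(\cdot-t)\vert dt\leq\int_0^1\int_{(0,+\infty)}\vert z(s-t)\vert\,\vert\mu\vert(ds)\,dt=\int_0^{+\infty}\vert z(r)\vert\nu(r)dr,\]
whence \pref{ad}. For a scalar $\mu$ of constant sign and $z\geq0$ the inequality is an equality, and the converse follows by duality.
\end{proof}

The condition $\nu\in L^2$ is satisfied by finite measures, by $\mu=A(s)ds$ with $A\in L^2$, and by their sums. Theorem \ref{main} thus contains the uniqueness theorem of \cite{ct}, and applies to all memory terms
\[\sum_iA_i\,x(t-\tau_i)+\int_0^{+\infty}A(s)x(t-s)ds,\qquad\sum_i\vert A_i\vert<+\infty,\quad A\in L^1+L^2,\]
with arbitrary delays $\tau_i\geq0$. It also applies to the Marchaud fractional derivative
\[D^\gamma x(t)=\frac\gamma{\Gamma(1-\gamma)}\int_0^{+\infty}\frac{x(t)-x(t-s)}{s^{1+\gamma}}ds,\qquad0<\gamma<\frac12,\]
where $\Gamma$ is Euler's function. In this case $\nu(r)$ is proportional to $r^{-\gamma}-(r+1)^{-\gamma}$. For $\gamma\in[1/2,1)$ this function is not square integrable, and the inequality in \pref{ad} is false.

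\subsection{A criterion in terms of the symbol}

With $b$ as in \pref{defb} and $\hat b(\eta)=\int e^{-i\eta s}b(s)ds$, the symbol of $\A$ is $\hat\A(\eta):=(1+i\eta)\hat b(\eta)$.

\begin{prop}\label{symb}
Assume {\bf(H2)}. If $\hat\A$ is essentially bounded on $\R$, then \pref{ad} holds. The converse is true if $b$ vanishes outside an interval $[s_1,s_2]$ with $0<s_1<s_2<+\infty$.
\end{prop}

\begin{proof}
For $z\in C_c^\infty((0,+\infty),\R^d)$, the integral in \pref{defPsi}, seen as a function of $t\in\R$, has Fourier transform $\hat\A(\eta)\hat z(-\eta)$. The first claim follows from Plancherel's theorem. For the converse, fix $\vartheta\in C_c^\infty(\R)$ equal to $1$ on $[0,s_2]$ and $e\in\R^d$. Let $z(s):=\vartheta(s)e^{-i\eta s}e$ and $\alpha:=(z(0),z)$. The norm of $\alpha$ does not depend on $\eta$, and \pref{defPsi} gives $\Psi\alpha(t)=e^{i\eta t}\hat\A(\eta)e$ for $t\in[0,s_1]$. Applying lemma \ref{adm} with $t_0=s_1$ to the real and imaginary parts of $\alpha$, we see that $\hat\A(\eta)e$ is bounded.
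\end{proof}

Take for instance $d=k=1$ and $b(s)=(s-1)^{-\gamma}{\bf 1}_{(1,2)}(s)$, with $0<\gamma<1/2$. Then {\bf(H2)} holds, but as $\eta\to+\infty$,
\[\vert\hat\A(\eta)\vert=\vert1+i\eta\vert\,\eta^{\gamma-1}\left\vert\int_0^\eta r^{-\gamma}e^{-ir}dr\right\vert\sim\Gamma(1-\gamma)\,\eta^\gamma,\]
so \pref{ad} fails. Both alternatives in theorem \ref{equiv} therefore occur. A fractional singularity of order $\gamma\in(0,1/2)$ is allowed at the present time, but not at a positive delay.

\subsection{On the class of solutions}

The weak continuity required in \cite{ct} has to be given up as soon as pointwise delays are present. Let $d=k=1$, $\A z=z(1)$, $F(x,u,m)=\vert m\vert$ and $L(x,u)=\arctan x$. The states $\alpha_n:=(0,\sin(2\pi n\,\cdot){\bf 1}_{(0,1)})$ converge weakly to $0$. The corresponding trajectories start from $0$, are nondecreasing and take the value $2/\pi$ at time $1$. Hence
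\[v(\alpha_n)\geq\lambda^{-1}e^{-\lambda}\arctan(2/\pi)>0=v(0).\]

Let us finally stress that theorem \ref{equiv} concerns the whole class of Lipschitz dynamics and the state space $\R^d\times L^2$. For an operator which does not satisfy \pref{ad}, it does not exclude uniqueness for a particular $F$, or on a smaller space of histories.

\end{document}
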